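# A Dichotomy for Negative Selection with Finite-State Matching Rules

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Negative selection algorithms classify strings using the detectors that survive censoring against a training sample. For some detector types, the survivors can be counted and sampled in polynomial time without being listed. For others this is intractable, and the question has so far been settled one type at a time. We classify *all* detector types whose matching rule is recognized by a finite automaton, in the error-tolerant setting where a detector may survive some wrong matches.

The outcome depends on a single decidable condition, which we call *separability*. For a separable rule, all detectors and their error counts fit into a graph of polynomial size. Negative selection, with or without tolerance, can then be simulated exactly in polynomial time. For every other rule, such graphs have exponential size, the tolerant detector sampling distance is $\#\mathcal P$-hard, and the least possible error is $\mathcal{NP}$-hard to approximate. As a consequence, we determine which finite-state concept classes admit efficient proper agnostic learning.

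**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]: Nonnumerical Algorithms and Problems; F.4.3 [Mathematical Logic and Formal Languages]: Formal Languages; I.2.6 [Artificial Intelligence]: Learning

**General Terms:** Theory

**Keywords:** Negative Selection, Finite Automata, Dichotomy, Agnostic Learning

## 1. INTRODUCTION

The thymus removes T cells that react to the body's own peptides, but it does so imperfectly. A young cell meets only some of these peptides, so its chance of survival falls with the number that it recognizes. Negative selection algorithms [8] model cells as *detectors*, peptides as strings, and recognition as a *matching rule*. In their usual form, one match with a self string eliminates a detector. A tolerant form is closer to the biological process, and it is needed when the training data contain mistakes.

Generating detectors one by one can take exponential time. Liśkiewicz and Textor [12] showed that it suffices to count them. The probability that a string is flagged is determined by its *detector sampling distance*, the fraction of surviving detectors that match it. They computed this distance in polynomial time for $r$-chunk and $r$-contiguous detectors, in the latter case by counting paths in a graph. They also proved it $\#\mathcal P$-hard for two other types. The graph method was later improved [7] and turned into a general technique that stores detector sets as finite automata [16] or weighted automata [14]. This raises two questions. For which matching rules does the method stay polynomial? And when it fails, can another method succeed?

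The closest general result that we know is due to Benedikt and Mansutti [2]. For concept classes definable in Büchi arithmetic, and thus by automata, they show that finite VC dimension makes approximate fitting tractable. They observe that this condition is not necessary, and they give $\mathcal{NP}$-hard examples. Complete classifications exist for a fixed finite set of constraints, such as those of Jonsson and Krokhin [10] for optimization with signed weights and of Bulatov and Grohe [6] for partition functions. A matching rule, however, lets each example constrain the entire detector. The automatic constraint problems of Bulatov et al. [5] also have unbounded arity, but their constraints read variables in any order. Our examples all read the detector in the same order, which is the source of the tractable cases.

We answer both questions for tolerant negative selection. Our contributions are as follows:

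- We define *separable* matching rules and show that separability is decidable (Section 2).
- We give one polynomial-time algorithm for all separable rules (Section 3). It covers the original, intolerant form of negative selection as well. Its basis is a growth theorem for automata that takes the place of the Sauer–Shelah lemma and also applies when the VC dimension is infinite.
- We prove that every other finite-state rule is intractable, for both counting and optimization (Section 4). Thus, unless $\mathcal P=\mathcal{NP}$, the graph method solves every tractable case.
- We apply the criterion to common detector types and derive dichotomies for agnostic learning and for Büchi arithmetic (Section 5).

The hardness results need tolerance. We do not classify the intolerant problem for non-separable rules; see Section 6.

## 2. BASIC TERMS AND DEFINITIONS

### 2.1 Matching rules and types

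Let $\Gamma$ and $\Sigma$ be finite alphabets. Detectors are the words $d\in\Gamma^L$, and the strings to be classified are the words $s\in\Sigma^L$. We read a pair of words of equal length as one word over $\Gamma\times\Sigma$.

**Definition 1.** A *finite-state matching rule* is a regular language $\mathcal C\subseteq(\Gamma\times\Sigma)^*$. A detector $d$ *matches* $s$ if $(d,s)\in\mathcal C$.

The rule is fixed, and all constants may depend on it. The length $L$ is part of the input.

Fix a deterministic automaton for $\mathcal C$. The *type* $[x,s]$ of a pair of words is the map that it induces on the states. The types form a finite monoid $\mathcal M$ with $[xx',ss']=[x,s][x',s']$. There is a function $\chi:\mathcal M\to\{0,1\}$ such that $d$ matches $s$ exactly if $\chi([d,s])=1$.

### 2.2 Tolerant negative selection

A *sample* $S$ is a multiset of strings from $\Sigma^L$, each labeled $+$ or $-$. The *error* $\mathrm{err}(d,S)$ is the number of negative examples that $d$ matches plus the number of positive examples that it does not match.

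Suppose that $S$ is purely negative, and that a detector survives each match independently with probability $\theta$. The probability that a surviving random detector matches a string $m$ is

$$\delta_\theta(S,m)=\frac{1}{Z_\theta(S)}\sum_{d\text{ matches }m}\theta^{\mathrm{err}(d,S)},\qquad Z_\theta(S)=\sum_{d\in\Gamma^L}\theta^{\mathrm{err}(d,S)} .$$

Alternatively, one can keep the detectors with error at most $k$. We write $\delta_{\le k}(S,m)$ for the fraction of these that match $m$. With $0^0=1$, both $\delta_0$ and $\delta_{\le0}$ are the detector sampling distance of [12]. The distances are undefined if no detector survives.

**Definition 2.** A *counting graph* for $S$ is a directed multigraph with levels $0,\dots,L$. Each edge joins consecutive levels and carries a letter of $\Gamma$ and an integer weight. The paths from level $0$ to level $L$ spell every detector exactly once, and the path of $d$ has total weight $\mathrm{err}(d,S)$.

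### 2.3 Switches and separability

**Definition 3.** A *switch* consists of types $a,c\in\mathcal M$ and words $z_0,z_1\in\Gamma^*$, $u,v,w\in\Sigma^*$ of a common length such that

$$a[z_b,u]=a\quad\text{and}\quad[z_b,w]\,c=c\qquad\text{for }b=0,1 .$$

Its *values* are $p_b=a[z_b,v]c$. We write $p_0\sim p_1$ if some switch has these values.

A switch lets a detector store many independent bits. Choose words with $[x_a,s_a]=a$ and $[x_c,s_c]=c$. For $b\in\{0,1\}^n$ and $1\le i\le n$, put

$$x(b)=x_az_{b_1}\cdots z_{b_n}x_c,\qquad \alpha_i=s_a\,u^{i-1}v\,w^{n-i}s_c .$$

Then $\alpha_i$ reads the $i$-th bit and ignores the others:

$$[x(b),\alpha_i]=p_{b_i}.\tag{1}$$

The complexity of a rule depends on whether two such bits can interact. Define

$$\Delta(p,p';q,q')=\chi(pq)-\chi(p'q)-\chi(pq')+\chi(p'q').$$

**Definition 4.** The rule is *separable* if $\Delta(p,p';q,q')=0$ whenever $p\sim p'$ and $q\sim q'$.

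**Proposition 1.** *Separability is decidable.*

*Proof.* Definition 3 depends on the five words only through the six types $[z_b,u]$, $[z_b,v]$, $[z_b,w]$. The possible 6-tuples form the submonoid of $\mathcal M^6$ generated by the tuples of single letters. We compute it and try all $a$ and $c$. □

The following is our main result.

**Theorem 1.** *Let $\mathcal C$ be a finite-state matching rule.*

*(a) If $\mathcal C$ is separable, then a counting graph for any sample can be built in polynomial time. The number of detectors with each error, and the distances $\delta_\theta$ and $\delta_{\le k}$ for rational $\theta\in[0,1]$ and $k\ge0$, are computable in polynomial time. Surviving detectors can be sampled exactly in expected polynomial time.*

*(b) If $\mathcal C$ is not separable, then:*

1. *There are samples of $n$ strings of length $O(n)$ for which every counting graph has at least $2^n$ vertices.*
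2. *For some $\varepsilon>0$, it is $\mathcal{NP}$-hard to approximate $\min_d\mathrm{err}(d,S)$ for labeled samples within an additive error of $\varepsilon|S|$.*
3. *Computing $\delta_\theta$ is $\#\mathcal P$-hard for every fixed rational $\theta\in(0,1)$. So is computing $\delta_{\le k}$ with $k$ as part of the input.*

The bounds on counting graphs in (a) and (b) exclude each other. Hence separability does not depend on the automaton chosen for $\mathcal C$.

### 2.4 Preliminaries from algebra and complexity

In a finite monoid, $g$ is a *factor* of $h$ if $h\in\mathcal Mg\mathcal M$. Two elements lie in the same *$\mathcal J$-class* if each is a factor of the other. They lie in the same *$\mathcal R$-class* if $g\mathcal M=h\mathcal M$, and in the same *$\mathcal L$-class* if $\mathcal Mg=\mathcal Mh$. A $\mathcal J$-class is *regular* if for each of its elements $p$ there is a $\bar p$ with $p\bar pp=p$. We use three standard facts [13].

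- (G1) If $g$ and $gh$ share a $\mathcal J$-class, they share an $\mathcal R$-class. If $h$ and $gh$ share a $\mathcal J$-class, they share an $\mathcal L$-class.
- (G2) A $\mathcal J$-class containing $g$, $h$ and $gh$ is regular.
- (G3) The $\mathcal J$-class of the identity is a group.

We understand $\#\mathcal P$-hardness with respect to polynomial-time Turing reductions. Counting the maximum cuts of a graph is $\#\mathcal P$-hard [9]. For some $\varepsilon_0>0$, it is $\mathcal{NP}$-hard to approximate the maximum cut of a graph $(V,E)$ of maximum degree three within an additive error of $\varepsilon_0|V|$ [1].

## 3. TRACTABLE DETECTOR TYPES

The *trace* of a word $x$ on strings $s_1,\dots,s_N$ is the vector $([x,s_1],\dots,[x,s_N])$. Dynamic programming over the traces of prefixes is correct for every rule, but there may be exponentially many traces. We show that switches are the only cause of this, and that a separable rule allows us to forget the information that they store.

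### 3.1 Removing the switches

Types, switches and traces make sense for any morphism from $(\Gamma\times\Sigma)^*$ onto a finite monoid. Let $\equiv$ be the equivalence relation generated by $\sim$.

**Lemma 1.** *The relation $\equiv$ is a congruence. In $\mathcal M/{\equiv}$, the two values of every switch coincide.*

*Proof.* Replacing $a,c$ by $ga,ch$ turns a switch into a switch. Thus $p\sim p'$ implies $gph\sim gp'h$, which proves the first statement.

Take a switch of the quotient, and lift its two types to $a,c\in\mathcal M$. Let $2^t>|\mathcal M|^2$. There are distinct $b,b'\in\{0,1\}^t$ such that $y=z_{b_1}\cdots z_{b_t}$ and $y'=z_{b'_1}\cdots z_{b'_t}$ have the same type in $\mathcal M$ against $u^t$, and also against $w^t$. Choose $i$ with $b_i\ne b'_i$. Choose $\omega\ge1$ such that $e=[y,u^t]^\omega$ and $e'=[y,w^t]^\omega$ are idempotent.

The types $ae$ and $e'c$, together with the words

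$$y^\omega,\quad y'y^{\omega-1},\quad u^{t\omega},\quad u^{i-1}vw^{t\omega-i},\quad w^{t\omega},$$

form a switch of $\mathcal M$. Its values are equivalent by definition. Their images in the quotient are the two values of the switch that we started with. □

### 3.2 Counting traces

The next theorem resembles the pumping criteria for polynomial ambiguity of automata [17]. It does not follow from a bound on VC dimension. For example, a detector may point to one position and match the strings that have a 1 there. This rule has unbounded VC dimension, but only $O(L)$ traces.

**Theorem 2.** *Suppose that the two values of every switch coincide. Then there is a constant $C$ such that any $N$ strings of length $L$ admit at most $(NL+2)^C$ traces.*

*Proof.* Call $U\subseteq\mathcal M$ *closed* if it contains all factors of its elements. The *$U$-trace* is obtained from the trace by replacing the entries outside $U$ with $\bot$. There is only one $\emptyset$-trace, and $\mathcal M$ can be reached from $\emptyset$ through closed sets by adding one $\mathcal J$-class at a time.

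So let $U$ and $U\cup J$ be closed, where $J$ is a $\mathcal J$-class outside $U$. Assume a polynomial bound on the number of $U$-traces, valid for all lists of strings. We prove such a bound for $U\cup J$.

Fix $s_1,\dots,s_N$. If $J$ is regular, we choose *references* for each word $x\in\Gamma^L$: for every $p\in J$ that occurs in its trace, one index $j$ with $[x,s_j]=p$. If $J$ is not regular, there are no references. We group the words by their $U$-trace, their references, and their types at the references. There are polynomially many groups, so it suffices to consider one group $X$. Let $Y\supseteq X$ be the set of all words with this $U$-trace and these types at these indices.

*Claim 1.* Let $J$ be regular, $x\in X$, $y\in Y$, and $p=[x,s_j]\in J$. Then $p'=[y,s_j]$ lies in $J$. If $p'$ has the same $\mathcal R$-class and $\mathcal L$-class as $p$, then $p'=p$.

*Proof.* Let $i$ be the reference for $p$, so that $[x,s_i]=[y,s_i]=p$. Choose words with $[\bar x,\bar s]=\bar p$, where $p\bar pp=p$. Then $e=p\bar p$ is idempotent. We obtain a switch from

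$$a=c=e,\quad z_0=x\bar x,\quad z_1=y\bar x,\quad u=w=s_i\bar s,\quad v=s_j\bar s .$$

Its values $e$ and $ep'\bar pe$ coincide. Multiplying by $p$ on the right gives $p=p\bar p\,p'\,\bar pp$. Hence $p'$ is a factor of $p$ and lies in $U\cup J$. It is not in $U$, because $x$ and $y$ have the same $U$-trace. Finally, if $p'\in p\mathcal M\cap\mathcal Mp$, then $p\bar pp'=p'=p'\bar pp$, so $p=p'$. This proves the claim.

We now define an index set $I$ and *outputs* $o_j(y)$ for $j\in I$ and $y\in Y$.

- If $J$ is not regular, $I$ is the set of $\bot$-entries of the $U$-trace. The output is $[y,s_j]$ if this type lies in $J$, and $\bot$ otherwise.
- If $J$ is regular, $I=\{j:[x,s_j]\in J\}$ for $x\in X$. By Claim 1, this set does not depend on $x$. The output is the $\mathcal R$-class of $[y,s_j]$.

It suffices to bound the number of output vectors on $X$. In the regular case, the mirror image of the argument then bounds the number of vectors of $\mathcal L$-classes, and by Claim 1 the two vectors determine the types. If $U=\emptyset$, there is only one output vector by (G3). We therefore assume $1\in U$.

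The *configuration* of $y\in Y$ at $t\in\{0,\dots,L\}$ consists of:

- the $U$-trace of $y_1\cdots y_t$ on the corresponding prefixes of the $s_j$;
- the $U$-trace of $y_{t+1}\cdots y_L$ on the corresponding suffixes;
- the types of $y_1\cdots y_t$ against the prefixes of the references.

By induction, there are polynomially many configurations. A type outside $U$ stays outside $U$ when the word is extended. Hence words can be *spliced*: if $y,y'\in Y$ have the same configuration at $t$, then $y_1\cdots y_ty'_{t+1}\cdots y'_L$ lies in $Y$. It has the configurations of $y$ up to $t$ and those of $y'$ from $t$ on.

For $j\in I$, the *exit* of $j$ is the first position $t$ at which the prefix type against $s_j$ lies outside $U$.

*Claim 2.* If $t$ is the exit of $j$, then $o_j(y)$ is determined by $t$, the letter $y_t$, and the configurations at $t-1$ and $t$.

*Proof.* Write $[y,s_j]=gh$, where $g$ is the type of the first $t$ letters. The given data determine $g$, and they determine $h$ if $h\in U$. If $gh\in J$, then $g\in J$ and $h\in U\cup J$.

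In the regular case, $gh\in J$ by Claim 1, and the output is the $\mathcal R$-class of $g$ by (G1). In the other case, $gh\in J$ forces $h\in U$ by (G2). The output is then $gh$ if $h\in U$ and $gh\in J$, and $\bot$ otherwise. This proves the claim.

We next cut each $x\in X$ into pieces, in rounds $l=1,2,\dots$, starting from $t_0=0$. In round $l$, a *variant* of $x$ on the interval $(t_{l-1},t]$ is a word of $Y$ that

- equals $x$ outside the interval,
- has the same configurations as $x$ at $t_{l-1}$ and $t$, and
- has, on the interval, the same types as $x$ against $s_{j_1},\dots,s_{j_{l-1}}$.

Let $t_l$ be the least $t$ for which some variant changes some output. Fix such a variant $x^{(l)}$ and an index $j_l$ whose output it changes. If there is no such $t$, the process stops. By Claim 2, the exit of $j_l$ lies in $(t_{l-1},t_l]$.

*Claim 3.* The number of rounds is bounded by a constant.

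*Proof.* Color each pair of rounds $l<l'$ with two types: that of $x$ against $s_{j_{l'}}$ on $(0,t_{l-1}]$, and that of $x$ against $s_{j_l}$ on $(t_{l'-1},L]$. If there are sufficiently many rounds, Ramsey's theorem gives $l_1<\dots<l_5$ whose pairs all have one color $(a,c)$.

Restrict to the interval $(t_{l_2-1},t_{l_4-1}]$, which contains the piece of round $l_3$. Let $z_0,z_1$ be the restrictions of $x$ and $x^{(l_3)}$. Let $u,v,w$ be the restrictions of the strings with indices $j_{l_5},j_{l_3},j_{l_1}$, respectively.

The colors of $(l_2,l_5)$ and $(l_4,l_5)$ give $a[z_0,u]=a$. The index $j_{l_5}$ exits after $t_{l_3}$, so its prefix type at $t_{l_3}$ is part of the configuration and is unchanged in the variant. Thus also $a[z_1,u]=a$.

The colors of $(l_1,l_2)$ and $(l_1,l_4)$ give $[z_0,w]c=c$. The third condition on variants gives $[z_1,w]=[z_0,w]$.

We have therefore found a switch. By the colors of $(l_2,l_3)$ and $(l_3,l_4)$, its values are the types of $x$ and $x^{(l_3)}$ against the string with index $j_{l_3}$. These differ because the outputs differ. This contradiction proves the claim.

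Suppose that $x$ completes $k$ rounds, and put $t_{k+1}=L+1$. The *record* of $x$ lists, for $l\le k$, the numbers $t_l$ and $j_l$, the letter at $t_l$, and the configurations at $t_l-1$ and $t_l$. For $l\le k+1$, it also lists the types of $x$ against $s_{j_1},\dots,s_{j_k}$ on the *gap* $(t_{l-1},t_l-1]$. By Claim 3 there are polynomially many records. The configurations at $0$ and $L$ are the same throughout $Y$.

Let $x,y\in X$ have the same record, and let $j\in I$. The recorded configurations show that the exit of $j$ is either the same $t_l$ in both words or lies in the same gap in both. In the first case, $o_j(x)=o_j(y)$ by Claim 2.

In the second case, replace this gap of $x$ by that of $y$. The result $x'$ is a variant of $x$ on the gap. By the minimality of $t_l$, or because the process stopped, $o_j(x')=o_j(x)$. By splicing and Claim 2, $o_j(x')=o_j(y)$.

So the record determines the output vector, which completes the induction. □

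### 3.3 The counting graph

*Proof of Theorem 1(a).* Choose a representative $\hat p$ for the $\equiv$-class of each $p$, with $\hat1=1$. The quantity $\Delta$ is additive along chains in each of its two pairs of arguments. Separability therefore gives

$$\chi(pq)-\chi(pq')=\chi(\hat pq)-\chi(\hat pq')\qquad\text{whenever }q\equiv q'.\tag{2}$$

Fix $d$ and $s$. Let $g_t$ be the type of their $t$-th pair of letters, and put $p_t=g_1\cdots g_t$ and $q_t=g_{t+1}\cdots g_L$. The numbers $f_t=\chi(p_t\hat q_t)$ satisfy $f_1=\chi(\hat p_0g_1\hat q_1)$ and $f_L=\chi([d,s])$. Since $g_t\hat q_t\equiv\hat q_{t-1}$, equation (2) yields

$$f_t-f_{t-1}=\chi(\hat p_{t-1}g_t\hat q_t)-\chi(\hat p_{t-1}\hat q_{t-1}).$$

Summing over $t$, we obtain

$$\chi([d,s])=\sum_{t=1}^{L}\chi(\hat p_{t-1}g_t\hat q_t)-\sum_{t=1}^{L-1}\chi(\hat p_t\hat q_t).\tag{3}$$

Now take traces on the sample in $\mathcal M/{\equiv}$. Let $P_t$ be the set of traces of prefixes of length $t$, and $Q_t$ the set of traces of suffixes of length $L-t$. By Lemma 1 and Theorem 2, these sets have polynomial size. We compute the $P_t$ from left to right and the $Q_t$ from right to left.

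As in a bimachine [15], level $t$ of the graph is $P_t\times Q_t$. For each $\mathbf p\in P_{t-1}$, $\gamma\in\Gamma$ and $\mathbf q\in Q_t$, we draw an edge with letter $\gamma$ from $(\mathbf p,\gamma\mathbf q)$ to $(\mathbf p\gamma,\mathbf q)$. Here $\mathbf p\gamma$ and $\gamma\mathbf q$ are the traces extended by $\gamma$ at position $t$. Since $P_0$ and $Q_L$ are singletons, each detector has exactly one path.

Every term of (3) is determined by one edge of this path. We add the terms for negative examples and subtract those for positive examples. We also add the number of positive examples to the edges leaving level $0$. This gives a counting graph with weights of size $O(|S|)$.

Dynamic programming counts its paths by total weight, and the same table lets us sample a path of given weight. Carrying along the state of the automaton on $m$ counts the detectors that match $m$. □

## 4. INTRACTABLE DETECTOR TYPES

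Throughout this section the rule is not separable. We fix a *left* switch with values $p_0,p_1$ and a *right* switch with values $q_0,q_1$ such that $\Delta(p_0,p_1;q_0,q_1)\ne0$. Let $x(b),\alpha_i$ be the words of (1) for the left switch, and $y(b),\beta_j$ those for the right switch. All our examples have the form $\alpha_i\beta_j$.

### 4.1 Size of counting graphs

*Proof of Theorem 1(b1).* Take the negative examples $\alpha_i\beta_i$ for $1\le i\le n$, and let $0<\theta<1$. By (1), the matrix with entries $\theta^{\mathrm{err}(x(b)y(b'),S)}$ is the $n$-th Kronecker power of the $2\times2$ matrix $(\theta^{\chi(p_iq_j)})$. The latter is nonsingular because $\Delta\neq0$, so the power has rank $2^n$. A counting graph factors it through the level between $x(b)$ and $y(b')$. That level thus has at least $2^n$ vertices. □

The same argument applies to any weighted automaton that computes $\theta^{\mathrm{err}(d,S)}$.

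### 4.2 Phases

For the hardness proofs we must control all detectors, including those not of the form $x(b)y(b')$.

The *left graph* is a directed multigraph on $\mathcal M\times\mathcal M$. For all $g,h\in\mathcal M$ and $z\in\Gamma^{|u|}$, it has an edge

$$(g,\,[z,w]h)\longrightarrow(g[z,u],\,h)\qquad\text{with value }g[z,v]h .$$

Split a word $x$ as $x_0x_1\cdots x_nx_{n+1}$ along the blocks of the $\alpha_i$. Given $x_0$ and $x_{n+1}$, the choices of $x_1,\dots,x_n$ correspond bijectively to the walks of length $n$ that start with first component $[x_0,s_a]$ and end with second component $[x_{n+1},s_c]$. The $i$-th edge of the walk has value $[x,\alpha_i]$. We call a vertex *initial* if its first component has the form $[x_0,s_a]$, and *final* if its second component has the form $[x_{n+1},s_c]$.

Replacing $z_b,u,v,w$ by $z_bz_0^{T-1},u^T,vw^{T-1},w^T$ gives a switch with the same values. Its edges are the old walks of length $T$. We may therefore assume that the Boolean adjacency matrix is idempotent. We then delete all vertices that lie on no walk from an initial to a final vertex.

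A *phase* $\varphi$ is a strongly connected component that contains an edge. Let $\mathrm{val}(\varphi)$ be the set of values of its edges. Phases have two properties.

- (P1) In any walk, fewer than $|\mathcal M|^2$ edges lie in no phase.
- (P2) Any two vertices of a phase, equal or not, are joined by an edge. Each vertex of a phase has an edge from an initial vertex and an edge to a final vertex.

The first holds because a walk cannot return to a component that it has left. The second follows from idempotence. By (P2), we may prescribe arbitrary values from $\mathrm{val}(\varphi)$ at the even positions of a walk of odd length.

We define the right graph and its phases $\psi$ in the same way. The *matrix* of a pair $(\varphi,\psi)$ has entries $\chi(pq)$ for $p\in\mathrm{val}(\varphi)$ and $q\in\mathrm{val}(\psi)$. The pair is *active* if $\Delta$ is nonzero on some two rows and two columns. An active pair exists: the vertex $(a,c)$ has loops with values $p_0$ and $p_1$, and likewise on the right.

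### 4.3 A gadget for cuts

Let $\mathcal F$ be a set of phase pairs that includes an active pair. Delete duplicate rows and columns from their matrices. Among the active pairs, choose one whose reduced matrix $B$ has the largest total number of rows and columns.

In $B$, choose rows $\rho_0,\rho_1$ and columns $\kappa_0,\kappa_1$ with nonzero $\Delta$, minimizing the sum of Hamming distances $\delta_H(\rho_0,\rho_1)+\delta_H(\kappa_0,\kappa_1)$. After swapping the rows if necessary, their value of $\Delta$ is some $\Delta_0\in\{1,2\}$.

Let $G=(V,E)$ be a graph, with its edges oriented arbitrarily. The gadget has a left variable $R_\rho$ for every row of $B$ and a right variable $K_\kappa$ for every column. We call these *anchors*. They imitate the usual construction of constants from a core in constraint satisfaction. For each $\nu\in V$, there are further left variables $X_\nu,X'_\nu$ and right variables $Y_\nu,Y'_\nu$.

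An *assignment in* $(\varphi,\psi)$ gives the left variables values in $\mathrm{val}(\varphi)$ and the right variables values in $\mathrm{val}(\psi)$. Write $\langle X,Y\rangle=\chi(XY)$, and define

$$D(\mu,\nu)=\Delta(X_\mu,X'_\mu;Y_\nu,Y'_\nu),\qquad \delta_H(X,\rho)=\sum_\kappa|\langle X,K_\kappa\rangle-B_{\rho\kappa}| .$$

Define $\delta_H(Y,\kappa)$ symmetrically. The gadget consists of four penalties, where the sums in $F_2$ run over the variables other than the anchors:

$$\begin{aligned}
F_1&=\sum_{\rho,\kappa}|\langle R_\rho,K_\kappa\rangle-B_{\rho\kappa}|,\\
F_2&=\sum_X\big(\delta_H(X,\rho_0)+\delta_H(X,\rho_1)-\delta_H(\rho_0,\rho_1)\big)\\
&\quad+\sum_Y\big(\delta_H(Y,\kappa_0)+\delta_H(Y,\kappa_1)-\delta_H(\kappa_0,\kappa_1)\big),\\
F_3&=\sum_{\nu\in V}\big(\Delta_0-D(\nu,\nu)\big),\\
F_4&=\sum_{(\mu,\nu)\in E}\big(\Delta_0+D(\mu,\nu)\big).
\end{aligned}$$

Since all entries are $0$ or $1$, each penalty is an affine integer combination of terms $\langle X,Y\rangle$.

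**Lemma 2.** *Consider assignments in a pair from $\mathcal F$, with the anchors fixed so that $F_1=0$. This is possible in the chosen pair.*

1. *Each left value acts as a unique row of $B$, and each right value as a unique column.*
2. *Every summand of $F_2$ is nonnegative. It vanishes exactly if its variable acts as $\rho_0$ or $\rho_1$, respectively as $\kappa_0$ or $\kappa_1$. We then regard the variable as a bit.*
3. *We have $F_2=F_3=0$ exactly if all variables other than the anchors are bits and there is a $\sigma\in\{\pm1\}^V$ with $X_\nu-X'_\nu=Y_\nu-Y'_\nu=\sigma_\nu$. In that case, $F_4$ is $2\Delta_0$ times the number of edges not cut by $\sigma$.*

*Proof.* The matrix of the pair contains $B$, so the pair is active. Its reduced matrix has at least as many rows and at least as many columns as $B$. By maximality it has no others. This proves 1.

The summands of $F_2$ are nonnegative by the triangle inequality. If a third row $\rho$ attained equality, it would be closer to both $\rho_0$ and $\rho_1$ than they are to each other. On the columns $\kappa_0,\kappa_1$, the values of $\Delta$ for $(\rho_0,\rho)$ and $(\rho,\rho_1)$ sum to $\Delta_0$. One of them is nonzero, contradicting minimality. Columns are symmetric, which proves 2.

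For bits, $D(\mu,\nu)=\Delta_0(X_\mu-X'_\mu)(Y_\nu-Y'_\nu)$. This gives 3. □

To realize the gadget, we give each variable its own block position. If $X$ has position $i$ and $Y$ has position $j$, a detector $xy$ assigns them the values $[x,\alpha_i]$ and $[y,\beta_j]$. The term $\langle X,Y\rangle$ then says whether the detector matches $\alpha_i\beta_j$. Up to a known additive constant, a coefficient $k>0$ corresponds to $k$ negative copies of this string, and a coefficient $k<0$ to $|k|$ positive copies.

### 4.4 Minimizing the error

*Proof of Theorem 1(b2).* Let $\mathcal F$ contain all phase pairs. Let $G$ have maximum degree three, and let $k^*$ be the least number of uncut edges. Put

$$F=HF_1+24F_2+12F_3+F_4,$$

where $H=O(|V|)$ is so large that $F_1>0$ implies $F>2\Delta_0|E|$. By Lemma 2, the value $2\Delta_0k^*$ is attained in the chosen pair.

No assignment in a phase pair does better. To see this, we may assume $F_1=0$. Suppose that $b$ vertices have a variable that is not a bit, and that $b'$ further vertices have $D(\nu,\nu)\ne\Delta_0$. Since $|D|\le2$, we have $F_2\ge b$ and $F_3\ge b'-b$. Give these $b+b'$ vertices arbitrary signs. Each of their at most $3(b+b')$ edges deviates by at most 4 from its intended penalty. Hence $F_4\ge2\Delta_0k^*-12(b+b')$, and so $F\ge2\Delta_0k^*$.

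Now place $T$ copies of the gadget at even positions, in disjoint intervals, with $n$ odd. The resulting sample has size $O(T|V|)$. By (P2), one detector attains $2\Delta_0k^*$ in every copy. By (P1), for any detector, all but $2|\mathcal M|^2$ copies receive an assignment in a single phase pair. In the remaining copies, $|F|=O(|V|)$.

The least total penalty therefore lies between $2\Delta_0Tk^*-O(|V|)$ and $2\Delta_0Tk^*$. An estimate of the least error within $\varepsilon|S|$ determines $k^*$ within $O((\varepsilon+1/T)|V|)$. This is below $\varepsilon_0|V|$ for suitable constants $\varepsilon$ and $T$. □

### 4.5 Computing the sampling distance

We first turn distances into counts by standard interpolation.

**Lemma 3.** *Suppose that we have an oracle for $\delta_\theta$ with fixed rational $0<\theta<1$, or an oracle for $\delta_{\le k}$. Then, for any constant number of multisets of strings, we can compute in polynomial time how many detectors have each vector of match counts.*

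*Proof.* First consider one multiset $S$. Starting from the empty sample, we add strings one at a time using

$$Z_\theta(S+m)=Z_\theta(S)\big(1-(1-\theta)\delta_\theta(S,m)\big).$$

Repeating every string $i$ times evaluates the polynomial $Z$ at $\theta^i$. Interpolation gives its coefficients, which are the desired counts.

For the other oracle, let $N_k$ be the number of detectors with error at most $k$. Then

$$N_k(S+m)=N_k(S)\big(1-\delta_{\le k}(S,m)\big)+N_{k-1}(S)\,\delta_{\le k-1}(S,m),$$

where terms with a zero count are omitted.

For several multisets, each of size below $H$, repeat the $i$-th one $H^{i-1}$ times. The individual match counts are the digits of the total in base $H$. □

Exact counting cannot ignore the few detectors that change phase inside the gadget. We will make their contribution exponentially small.

*Proof of Theorem 1(b3).* Divide the block positions into *units* of five, in parallel on the left and on the right. The *score* of a unit is $\Delta(p,p';q,q')$, where $p,p'$ are the left values and $q,q'$ the right values at its second and fourth positions. Let $F_0(d)$ be the sum of all scores. It is again an integer combination of matches.

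For an integer $\xi>1$, define a matrix $A$ indexed by pairs of a left and a right vertex. Its entry $A(\tau,\tau')$ is the sum of $\xi^{\text{score}}$ over all pairs of five-step walks from $\tau$ to $\tau'$. Let the row vector $\iota$ count the pairs of initial blocks compatible with each $\tau$. Let the column vector $f$ do the same for final blocks. For strings with $\ell$ units, we have $\sum_d\xi^{F_0(d)}=\iota A^\ell f$.

By (P2), the nonzero irreducible diagonal blocks of $A$ are indexed by the sets $\varphi\times\psi$, and all their entries are positive. In an inactive pair every score is zero, so the spectral radius of its block does not depend on $\xi$. The block of an active pair has a diagonal entry of at least $\xi$.

Fix $\xi$ so large that the spectral radius $\lambda$ of $A$ is attained only by active pairs. By Perron's theorem, $\lambda$ is the only eigenvalue of modulus $\lambda$.

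*Claim 1.* There is a fixed polynomial $g$ with real algebraic coefficients such that $h=g(A)f$ is nonnegative and nonzero, and $Ah=\lambda h$.

*Proof.* By (P2), $A^\ell f$ grows at least as fast as $\lambda^\ell$ on a block of spectral radius $\lambda$. Hence $\Pi f\ne0$, where $\Pi$ is the spectral projection onto the generalized eigenspace of $\lambda$. Let $e$ be maximal with $h=(A-\lambda I)^e\Pi f\ne0$. Then $Ah=\lambda h$, and $\Pi$ is a polynomial in $A$. Moreover, $A^\ell f/(\ell^e\lambda^\ell)$ tends to a positive multiple of $h$, so $h\ge0$. This proves the claim.

Define a Markov chain on the support of $h$. From $\tau$, it takes a pair of five-step walks ending in $\tau'$ with probability

$$\frac{\xi^{\text{score}}\,h(\tau')}{\lambda\,h(\tau)} .$$

Since $Ah=\lambda h$, the support is closed under predecessors. Every recurrent class is therefore a full set $\varphi\times\psi$. On this set, $h$ is a positive eigenvector of the block with eigenvalue $\lambda$, so the pair is active. Let $\mathcal F$ be the set of these pairs. By (P2), $\iota h>0$. If we start the chain with probabilities proportional to $\iota(\tau)h(\tau)$, it reaches every pair of $\mathcal F$ with positive probability.

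Build the gadget for this $\mathcal F$ and an arbitrary graph $G$. Place its $W=O(|V|)$ variables at the second positions of the units $t,2t,\dots,Wt$. Let $\mathcal E_k$ be the event that $F_1=F_2=F_3=0$ and $F_4=2\Delta_0k$. Let $n_k$ be the number of $\sigma\in\{\pm1\}^V$ with exactly $k$ uncut edges.

*Claim 2.* In the Markov chain, $\Pr[\mathcal E_k]=\pi n_k\pm O(W2^{-\Omega(t)})$, where $\pi\ge2^{-O(W)}$ does not depend on $k$.

*Proof.* The chain enters a recurrent class geometrically fast. It also mixes geometrically fast within that class, whose transition matrix is positive. Up to total variation $O(W2^{-\Omega(t)})$, the variables are thus generated as follows. First choose $(\varphi,\psi)\in\mathcal F$ from a fixed positive distribution. Then draw all values independently, from fixed distributions on $\mathrm{val}(\varphi)$ and $\mathrm{val}(\psi)$. By (P2), these distributions have full support.

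Condition on the pair and on anchors with $F_1=0$. By Lemma 2, every $\sigma$ uses each of $\rho_0,\rho_1,\kappa_0,\kappa_1$ exactly $|V|$ times. All $\sigma$ therefore have the same probability. Summing over the pairs and anchors gives $\pi$, and the chosen pair alone contributes at least $2^{-O(W)}$. This proves the claim.

Write $g_i$ for the coefficients of $g$. For each $i\le\deg g$, take strings with $Wt+i$ units and compute

$$T_{k,i}=\sum_{d\in\mathcal E_k}\xi^{F_0(d)} .$$

Lemma 3 makes this possible, because each of $F_0,\dots,F_4$ is a constant plus a difference of two match counts. In the sum $\sum_ig_iT_{k,i}$, the last units combine to $g(A)f=h$. Hence

$$\sum_ig_iT_{k,i}=\lambda^{Wt}\,(\iota h)\,\Pr[\mathcal E_k].$$

The $g_i$ are fixed algebraic numbers, so we can evaluate the left side to polynomially many digits. We normalize these quantities so that their sum over $k$ is $2^{|V|}$. If $t$ is a sufficiently large constant multiple of $W$, Claim 2 shows that rounding gives every $n_k$. In particular, we obtain the number of maximum cuts of $G$. □

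## 5. APPLICATIONS

### 5.1 Contiguous matching

For fixed $k$, the *window rule* has $\Sigma=\Gamma\cup\{\diamond\}$. A detector matches $s$ if $s\in\diamond^*\Gamma^+\diamond^*$ and the two differ in at most $k$ positions of the window, that is, of the part of $s$ without $\diamond$. The window may have any length.

**Proposition 2.** *The window rule is separable.*

*Proof.* Otherwise, take the words of Section 4 with $n=k+2$. Whether $x(b)y(b')$ matches $\alpha_1\beta_1$ depends on both $b_1$ and $b'_1$, and on no other bit. So the window meets the first block on each side, and it covers the other $k+1$ left blocks. Since $z_0\ne z_1$, each of these blocks can be set to contain a mismatch. Then no choice of $b_1,b'_1$ gives a match, a contradiction. □

Replace each self string by its windows of length $r$, and use $\delta_0(S,m)=1-Z_0(S+m)/Z_0(S)$. Theorem 1 then computes the original sampling distance for $r$-contiguous detectors with up to $k$ mismatches, where $r$ is part of the input. For $k=0$ this recovers the result of [12]. Tolerance remains tractable if we count matched *windows*. It does not if we count matched *strings*.

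**Proposition 3.** *The binary $r$-contiguous rule is not separable for any fixed $r\ge2$. Neither are the rules for monomials and monotone monomials.*

*Proof.* For the first rule, let $a=c$ be the type of a mismatch, and take

$$z_0=0^{r+2},\quad z_1=010^r,\quad u=w=1^{r+2},\quad v=10^r1 .$$

This is a switch in which only $z_0$ creates a match with $v$. Two copies of it interact as a disjunction, so $\Delta\ne0$.

For monomials, let $a=c=1$. Let $z_0$ denote an absent variable and $z_1$ a positive literal. Let $u$ and $w$ be the letter 1, and $v$ the letter 0. Two copies of this switch interact as a conjunction. □

### 5.2 Agnostic learning

A *proper agnostic learner* receives random labeled examples from an arbitrary distribution. With high probability, it must return a detector whose error rate is close to the best possible [11].

**Corollary 1.** *Unless $\mathcal{NP}=\mathcal{RP}$, a finite-state rule has a polynomial-time proper agnostic learner if and only if it is separable.*

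*Proof.* There are only $|\Gamma|^L$ detectors, so it suffices to minimize the error on a sample of polynomial size. Theorem 1(a) does this. Conversely, running a learner on the uniform distribution over $S$ approximates the least error, which Theorem 1(b2) shows to be hard. □

**Corollary 2.** *For every concept class defined by a formula of Büchi arithmetic, minimizing the number of misclassified examples is either possible in polynomial time or $\mathcal{NP}$-hard. Which case applies can be decided from the formula.*

*Proof.* Write parameters and examples with the least significant digit first. The formula translates effectively into a finite-state rule that is invariant under padding with zeros [4].

Suppose that the examples have at most $L$ digits. Later digits of a parameter matter only through their type against zeros, and each such type is realized by a word of length below $|\mathcal M|$. The problem with unbounded parameters is thus our problem with length $L+|\mathcal M|$. This settles the separable case.

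In the other case, append $|\mathcal M|$ zeros to the words $x_c,s_c$ of the right switch. The result is a switch with the same $\Delta$. On the samples of Section 4.4, the bounded and unbounded problems then coincide. □

## 6. CONCLUSIONS AND FUTURE WORK

For finite-state matching rules, tolerant negative selection has exactly two kinds of behaviour. If no example can make two independently stored bits of the detector interact, a small graph represents all detectors with their errors. Otherwise the rule encodes both the optimization and the counting of cuts. The automaton of the rule tells us which case holds.

Three questions remain. The first concerns $\theta=0$, where separability is sufficient for tractability but not necessary, as $r$-contiguous detectors show. A classification of this case would have to include all constraint satisfaction problems with a fixed finite language, since a string can mark the scope of a constraint. It would also include constraint problems with a global modular condition, which Brakensiek, Gopi and Guruswami [3] connected to difficult questions in coding theory.

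Second, our proof gives large exponents, and the best exponent for a given separable rule is unknown. Third, Theorem 1 concerns the exact value of $\delta_\theta$. We do not know which non-separable rules allow it to be approximated efficiently.
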